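# Learning self-affine figures from positive data — beyond the dyadic grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We study learning of *figures*, nonempty compact sets in Euclidean space, from positive examples in Gold's model. Sugiyama, Hirowatari, Tsuiki and Yamamoto proved that self-similar sets generated by a bounded number of dyadic homotheties can be learned in this way. We remove the dyadic grid. For every dimension and every $n$, one computable learner identifies all totally disconnected attractors of at most $n$ invertible affine contractions with rational or algebraic coefficients. The pieces may overlap arbitrarily, and the contraction ratios may approach 1. For similarities, total disconnectedness can be weakened to a condition on tangent cones, which the Sierpiński triangle and carpet satisfy. On the line, and in every dimension under the weak separation condition, we find the exact boundary: a self-similar figure can be reliably identified among those with $n$ maps, for every $n$, if and only if it is nowhere locally a cylinder. The main tool is an inequality between the two halves of the Hausdorff metric.

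**Keywords** Gold's learning model · Positive data · Self-affine set · Hausdorff metric · Reliable learning · Tangent cone

## 1 Introduction

A positive example can show that a hypothesis is too small, but never that it is too large. Learning from such examples is therefore possible only when the target cannot be imitated arbitrarily well by its proper subsets in the class. For geometric targets this is a question about approximation from the inside.

Sugiyama et al (2013) formulated the learning of figures in the model of Gold (1967). Examples are dyadic cubes, labelled by whether they meet the target. A hypothesis is a finite set of homotheties from the unit cube onto dyadic subcubes, and it denotes their self-similar set. Their learnability hierarchy places the class of all these *dyadic figures* among the classes learnable from positive and negative examples (Theorem 4.2), but not from positive examples alone (Corollary 4.6). Their principal positive result for positive examples is that learning becomes possible when the number of maps is bounded (Theorem 4.7 and Corollary 4.8). We strengthen this result.

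Its proof depends on the grid, which leaves only finitely many maps above any given ratio. The grid excludes the usual generators of the middle-third Cantor set, as well as rotations and shears. Without it the statement is false already for two rational similarities of the line, since Cantor sets approach $[0,1]$ from the inside. We show that, on the line, intervals are the only obstruction, and we obtain corresponding results in higher dimensions.

Our results are the following.

1. **Learnability** (Theorem 5.1). For every $n$, the totally disconnected attractors of at most $n$ invertible affine contractions with rational, or real algebraic, coefficients are learnable from positive examples. No separation condition or bound on the ratios is required. For similarities the same holds for the larger class of *rigid* figures. The dyadic theorem is a third case of the same statement.
2. **Stability** (Theorem 4.1). For such a target $K$, let $L$ be a nearby attractor of a competing hypothesis, lying in the affine span of $K$. If $L$ misses a point of $K$ by $\varepsilon$, then some point of $L$ lies at distance at least a constant times $\varepsilon$ from $K$.
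3. **Optimality** (Theorem 6.1). Let $K$ be self-similar, and either on the line or weakly separated. For every $n$, some learner identifies $K$ without converging wrongly on any self-similar figure with $n$ maps, if and only if $K$ has no cylindrical part.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4, 5 and 6 prove stability, learnability and optimality. Section 7 lists what remains open.

## 2 Related Work

Angluin (1980) characterized learning of indexed families of recursive languages from positive data by effectively enumerable tell-tale sets. Bounding the size of hypotheses often gives learnability, as for the elementary formal systems of Shinohara (1994). A standard sufficient condition is finite elasticity (Wright 1989; Motoki et al 1991). The proof of Sugiyama et al (2013) uses a finitely branching tree, following Jain and Sharma (1997). We know of no previous extension of their theorem beyond the grid.

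These methods do not apply directly here. Our classes have infinite elasticity (Example 5.3). Moreover, we cannot assume that it is decidable whether a cube meets an attractor; the corresponding problem for segments is undecidable (Dube 1993).

The closest geometric work is that of Elekes et al (2010, Section 3). Under the strong separation condition, they show that a small nontrivial affine perturbation of a self-affine set cannot be contained in it, or even meet it in nearly full measure. Different systems with a common attractor were studied by Feng and Wang (2009), and recently by Ma (2026). Learning requires a different comparison. The generators of a competitor vary independently, so its attractor need not be an affine copy of the target, and it need not satisfy any separation condition.

Several known ideas enter our proofs. The category argument in Lemma 4.3 is modelled on generic continuity of semicontinuous set-valued maps (Fort 1951). In Lemma 6.2, choosing a ball of maximal multiplicity goes back to Schief (1994); for weak separation see Feng and Lau (2009) and Käenmäki and Rossi (2016). The invariance argument using normals in that lemma is due to Bony (1969).

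## 3 Formalization of Learning

### 3.1 Hypotheses and Learners

Fix $d\ge1$, and let $\mathbb F$ be either $\mathbb Q$ or the field of real algebraic numbers. We write $B(x,r)$ for an open ball and $\operatorname{aff}X$ for the affine span of $X$. For figures $K,L\subseteq\mathbb R^d$, put
$$e(K,L)=\max_{x\in K}\operatorname{dist}(x,L),\qquad d_{\mathrm H}(K,L)=\max\{e(K,L),e(L,K)\}.$$

A *hypothesis* is a nonempty finite set $H$ of invertible affine maps $f_i(x)=A_ix+b_i$ with coefficients in $\mathbb F$, whose *ratios* $\|A_i\|$ (operator norms) are less than 1. Its *attractor* $\kappa(H)$ is the unique figure $K$ with $K=\bigcup_i f_i(K)$ (Hutchinson 1981).

For a word $u=u_1\dots u_k$, let $f_u=f_{u_1}\circ\dots\circ f_{u_k}$, with linear part $A_u$. For an infinite word $\omega$ with prefixes $\omega|k$, the sets $f_{\omega|k}(K)$ decrease to a point $\pi(\omega)$, of which $\omega$ is an *address*. The address map $\pi$ is continuous and onto $K$, and $\pi(i\omega)=f_i(\pi(\omega))$.

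We use three hypothesis spaces:

- $\mathscr A_n$ consists of all hypotheses with at most $n$ maps.
- $\mathscr S_n\subseteq\mathscr A_n$ consists of those whose maps are similarities.
- $\mathscr D_n\subseteq\mathscr S_n$ consists of those whose maps have the form $x\mapsto2^{-k}(x+z)$, with $k\ge1$ and $z\in\{0,\dots,2^k-1\}^d$.

The last is the space of Sugiyama et al (2013). We measure size by the number of maps, as in the proof of their Theorem 4.7.

Targets lie in $[0,1]^d$. For a set $\mathscr G$ of hypotheses, $\kappa(\mathscr G)$ denotes the class of their attractors that lie in this cube. An example $w$ is a code for a closed dyadic subcube $\rho(w)$. Put $\mathrm{Pos}(K)=\{w\mid\rho(w)\cap K\ne\emptyset\}$. A *text* of $K$ is an infinite sequence listing exactly $\mathrm{Pos}(K)$.

A *learner* is a computable map from finite sequences of examples to hypotheses. It *identifies* $K$ if, on every text of $K$, its outputs are eventually one fixed $H$ with $\kappa(H)=K$. A class is **FigEx-Txt**-*learnable* if one learner identifies all its members. A learner is *reliable on* a class $\mathscr F$ if on no text of any $L\in\mathscr F$ does it converge to an $H$ with $\kappa(H)\neq L$.

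**Lemma 3.1 (Basic properties of hypotheses)** *Let $K=\kappa(H)$.*

1. *From $H$ one can compute finite sets approximating $K$ to any prescribed precision in $d_{\mathrm H}$, and one can compute $\operatorname{aff}K$.*
2. *Each map of $H$ sends $\operatorname{aff}K$ onto itself, and each nonempty relatively open subset of $K$ spans $\operatorname{aff}K$. This also holds for real coefficients.*

*Proof* Let $x_0\in K\cap\mathbb F^d$ be the fixed point of a map of $H$. Compute a rational $c<1$ bounding the ratios, and a rational $R\ge\max_i|f_i(x_0)-x_0|/(1-c)$. The closed ball of radius $R$ about $x_0$ is mapped into itself, so it contains $K$. Hence $X_k=\{f_u(x_0)\mid |u|=k\}\subseteq K$ is within $c^kR$ of $K$.

The spaces $E_k=\operatorname{aff}X_k$ increase and satisfy $E_{k+1}=\operatorname{aff}\bigcup_if_i(E_k)$. They stabilize by $k=d$, so $E_d=\operatorname{aff}K$.

Each $f_i$ maps $\operatorname{aff}K$ injectively into itself, hence onto itself. Finally, each nonempty relatively open subset of $K$ contains some $f_u(K)$. □

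A *finite tell-tale set* of $K$ with respect to $\mathscr F$ is a finite $T\subseteq\mathrm{Pos}(K)$ such that no $L\in\mathscr F$ with $L\subsetneq K$ has $T\subseteq\mathrm{Pos}(L)$.

**Lemma 3.2 (cf. Angluin 1980)** *If a learner identifies $K$ and is reliable on $\mathscr F$, then $K$ has a finite tell-tale set with respect to $\mathscr F$.*

*Proof* By the locking sequence lemma (Blum and Blum 1975), there is a finite sequence $\tau$ over $\mathrm{Pos}(K)$ such that the learner outputs the same hypothesis for $K$ on all finite extensions of $\tau$ over $\mathrm{Pos}(K)$. If $L\subsetneq K$ has a text beginning with $\tau$, the learner converges wrongly on that text. So the entries of $\tau$ form a tell-tale set. □

### 3.2 Rigid Figures

For $x\in K$ define
$$T_K(x)=\Big\{v\ \Big|\ \liminf_{t\downarrow0}\frac{\operatorname{dist}(x+tv,K)}t=0\Big\},$$
$$C_K(x)=\{v\mid \operatorname{dist}(v,T_K(y))\to0\text{ as }y\to x\text{ in }K\},$$
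where $y=x$ is allowed. These are the contingent cone and Clarke's tangent cone (Rockafellar and Wets 1998, Chapter 6). We need only the definitions and one immediate consequence. If $X$ is a continuous vector field on a relatively open set $U\subseteq K$, then
$$X(y)\in T_K(y)\text{ for all }y\in U\quad\Longrightarrow\quad X(y)\in C_K(y)\text{ for all }y\in U.\tag{1}$$

**Definition 3.3** A figure $K$ is *rigid* if $\{x\in K\mid C_K(x)\ne\{0\}\}$ is meagre in $K$. It has a *cylindrical part* if there are an open ball $B$ centred on $K$ and a vector $v\neq0$ such that $((K\cap B)+\mathbb Rv)\cap B\subseteq K$.

**Lemma 3.4** *A totally disconnected figure is rigid. A figure with a cylindrical part is not rigid.*

*Proof* Let $K$ be totally disconnected, and suppose $0\ne v\in C_K(x)$. Then $x$ has a compact, relatively open neighbourhood $U$ such that each $T_K(y)$, $y\in U$, contains a vector $w$ with $\langle w,v\rangle>0$. This is impossible at a point maximizing $\langle\cdot,v\rangle$ on $U$.

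For a cylindrical part, (1) gives $v\in C_K(y)$ for all $y\in K\cap B$. This set is not meagre, by Baire's theorem. □

In particular, a figure on the line is rigid exactly when it contains no interval.

## 4 Stability of Figures

Nothing in this section depends on $\mathbb F$, so we allow real coefficients. Call $\mathscr G\subseteq\mathscr A_n$ *tame* if there is $c<1$ such that every map occurring in $\mathscr G$ is a similarity or has ratio at most $c$. Call it *discrete* if, for each $r>0$, only finitely many maps occurring in it have ratio at least $r$. Thus $\mathscr S_n$ is tame and $\mathscr D_n$ is discrete.

**Theorem 4.1 (Stability)** *Let $K$ be an attractor and let $\mathscr G\subseteq\mathscr A_n$. Assume one of the following:*

- *(a) $K$ is totally disconnected;*
- *(b) $K$ is rigid and $\mathscr G$ is tame;*
- *(c) $\mathscr G$ is discrete.*

*Then there is an integer $k\ge1$ such that every $L=\kappa(H)$ with $H\in\mathscr G$ satisfies*
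$$L\subseteq\operatorname{aff}K\ \text{ and }\ d_{\mathrm H}(K,L)<1/k\quad\Longrightarrow\quad e(K,L)\le k\,e(L,K).\tag{2}$$

We will take a limit of counterexamples and differentiate their address maps. The first lemma shows that the limit system still contracts. The second shows that no nonzero deformation of it is everywhere tangent to $K$. In both, $K$ is an attractor with $\operatorname{aff}K=\mathbb R^d$.

**Lemma 4.2 (Contraction of limit systems)** *Assume (a), (b) or (c). Let $H_j=\{f_{j,1},\dots,f_{j,n}\}\in\mathscr G$, with repetitions allowed. Suppose that $L_j=\kappa(H_j)\to K$ and $f_{j,i}\to f_i$ for each $i$. Then there is $\ell$ such that $\|A_u\|\le1/4$ for all words $u$ of length $\ell$, where $A_u$ is the linear part of $f_u$.*

*Proof* A composition of maps of $H_j$ sends $L_j$ into itself and has ratio at most 1. Hence these compositions form a bounded set, and any limit of them as $j\to\infty$ sends $K$ into itself. By submultiplicativity, it suffices to find one length at which all $\|A_u\|<1$.

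*Case (c).* Each $f_i$ is constant or equals $f_{j,i}$ for large $j$. So $\|A_i\|<1$.

*Case (b).* Suppose $\|A_i\|=1$. For large $j$, the map $f_{j,i}$ is then a similarity of ratio $r_j<1$, and $r_j\to1$. Given $r\in(0,1)$, choose integers $m_j$ with $r_j^{m_j}\to r$. A subsequence of the iterates $f_{j,i}^{m_j}$ converges to a similarity $g_r$ of ratio $r$ with $g_r(K)\subseteq K$.

Along some sequence $r\uparrow1$, the maps $g_r$ converge to an isometry $g$ with $g(K)\subseteq K$. An isometry of a compact metric space into itself is onto, so $g(K)=K$. Thus the maps $q_r=g^{-1}\circ g_r$ send $K$ into itself, differ from the identity, and converge to it.

Along a subsequence, $(q_r-\mathrm{id})/\|q_r-\mathrm{id}\|$ converges to a nonzero affine map $X$, where we use any norm on affine maps. We have $X(x)\in T_K(x)$ for every $x\in K$. By (1) and rigidity, $X$ vanishes on a dense subset of $K$. Since $K$ spans, $X=0$, a contradiction.

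*Case (a).* Suppose that words with $\|A_u\|=1$ exist at every length. Their prefixes have the same property, so König's lemma gives $\omega$ with $\|A_{\omega|k}\|=1$ for all $k$. Let $S$ be the closure of $\{f_u\mid u\text{ nonempty}\}$, a compact semigroup.

Choose $k_1<k_2<\cdots$ with $f_{\omega|k_t}\to f$. The map $f$ is nonconstant. Write $f_{\omega|k_{t+1}}=f_{\omega|k_t}\circ h_t$ with $h_t\in S$. Taking a limit point of the $h_t$ shows that the compact semigroup $\{h\in S\mid f\circ h=f\}$ is nonempty. Every nonempty compact topological semigroup contains an idempotent (Numakura 1952). So there is $p\in S$ with $p\circ p=p$ and $f\circ p=f$. In particular, $p$ is nonconstant.

Choose $a,b\in K$ with $p(a)\ne p(b)$. By total disconnectedness, $K$ splits into disjoint compact sets $K_1\ni p(a)$ and $K_2\ni p(b)$. Let their distance be $3\gamma$, and let $N_1,N_2$ be their closed $\gamma$-neighbourhoods.

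Since $p\in S$, along a subsequence there are nonempty compositions $p_j$ of maps of $H_j$ with $p_j\to p$. For large $j$,
$$L_j\subseteq N_1\cup N_2,\qquad |p_j(p_j(x))-p_j(x)|<\gamma\quad(x\in L_j).$$
For $x\in L_j$, the points $p_j(x),p_j^2(x),\dots$ therefore all stay in the same one of $N_1,N_2$. That set contains their limit, the unique fixed point of $p_j$. Taking $x$ near $a$, and then near $b$, puts this point in both sets, a contradiction. □

A covering $K=\bigcup_{i=1}^mf_i(K)$ by affine images is *minimal* if no term can be omitted. In that case each set
$$U_i=K\setminus\bigcup_{i'\ne i}f_{i'}(K)\subseteq f_i(K)$$
is nonempty and relatively open. It spans $\mathbb R^d$ by Lemma 3.1, so each $f_i$ is invertible. If also $\max_{|u|=k}\|A_u\|\to0$, the covering has an address map $\pi$ with the properties stated in Section 3.1.

**Lemma 4.3 (No tangent deformation)** *Let $K$ be rigid, and let $K=\bigcup_{i=1}^mf_i(K)$ be a minimal covering with $\max_{|u|=k}\|A_u\|\to0$. Suppose that a continuous map $v:\{1,\dots,m\}^{\mathbb N}\to\mathbb R^d$ and affine maps $g_i$ satisfy*
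$$v(\omega)\in T_K(\pi(\omega)),\qquad v(i\omega)=g_i(\pi(\omega))+A_iv(\omega)\tag{3}$$
*for all $i$ and $\omega$. Then every $g_i$ is zero.*

*Proof* Let $Z$ be the union of $\{x\in K\mid C_K(x)\neq\{0\}\}$ and the boundaries, relative to $K$, of all sets $f_u(K)$. The boundary of a closed set is nowhere dense, so $Z$ is meagre in $K$.

Suppose $x=\pi(\omega)\notin Z$. For every $k$, the point $x$ is in the relative interior of $f_{\omega|k}(K)$. Hence every $y\in K$ sufficiently near $x$ has an address $\omega'$ beginning with $\omega|k$. Since $v(\omega')\in T_K(y)$ and $v$ is continuous, it follows that $v(\omega)\in C_K(x)$. Thus
$$v(\omega)=0\quad\text{whenever }\pi(\omega)\notin Z.$$

The map $f_i$ is a homeomorphism from the nonempty relatively open set $V_i=K\cap f_i^{-1}(U_i)$ onto the relatively open set $U_i$. By Baire's theorem, the points $x\in V_i$ with $x\notin Z$ and $f_i(x)\notin Z$ are dense in $V_i$. At such a point $x=\pi(\omega)$, both $v(\omega)$ and $v(i\omega)$ vanish, so (3) gives $g_i(x)=0$. Hence $g_i$ vanishes on $V_i$, which spans $\mathbb R^d$. □

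*Proof of Theorem 4.1* The assertion is trivial if $K$ is a point. Otherwise, suppose that it fails. There are then $H_j\in\mathscr G$ whose attractors satisfy
$$L_j\subseteq\operatorname{aff}K,\qquad L_j\to K,\qquad e(K,L_j)>j\,e(L_j,K).\tag{4}$$
For large $j$, the set $L_j$ spans $\operatorname{aff}K$, so the maps of $H_j$ preserve this space. Restricting to it preserves each of (a), (b), (c). We may therefore assume $\operatorname{aff}K=\mathbb R^d$.

List $H_j$ as $f_{j,1},\dots,f_{j,n}$, and pass to a subsequence with $f_{j,i}\to f_i$. Then $K=\bigcup_i f_i(K)$. Renumber so that $f_1,\dots,f_m$ give a minimal covering, and use only these letters from now on.

Take $\ell$ from Lemma 4.2. For large $j$, the linear parts $A_{j,u}$ of the compositions $f_{j,u}$ have norm at most $1/2$ when $|u|=\ell$. Hence, for all $u$,
$$\|A_{j,u}\|\le2^{-\lfloor|u|/\ell\rfloor}.\tag{5}$$

Let $\pi$ and $\pi_j$ be the address maps of $(f_i)_{i\le m}$ and $(f_{j,i})_{i\le m}$. The image of $\pi$ is $K$, and that of $\pi_j$ lies in $L_j$. We have
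$$(\pi_j-\pi)(i\omega)=(f_{j,i}-f_i)(\pi(\omega))+A_{j,i}(\pi_j-\pi)(\omega).$$
Write $\omega^{(k)}$ for $\omega=\omega_1\omega_2\dots$ with its first $k$ letters removed. Iteration gives
$$(\pi_j-\pi)(\omega)=\sum_{k\ge1}A_{j,\omega|(k-1)}\,(f_{j,\omega_k}-f_{\omega_k})(\pi(\omega^{(k)})).\tag{6}$$

Put $\delta_j=\max_{i\le m}\max_{x\in K}|f_{j,i}(x)-f_i(x)|$, so that $\delta_j\to0$. By (5) and (6), $e(K,L_j)\le2\ell\delta_j$. Now (4) yields
$$\delta_j>0,\qquad e(L_j,K)=o(\delta_j).\tag{7}$$

In case (c), the limits $f_i$ with $i\le m$ are nonconstant, so $f_{j,i}=f_i$ for large $j$. This contradicts (7).

In cases (a) and (b), $K$ is rigid. Since $K$ spans, the maximum of $|g|$ on $K$ is a norm on affine maps $g$. Along a subsequence, $(f_{j,i}-f_i)/\delta_j\to g_i$, where the $g_i$ are affine and not all zero. By (5) and (6), $(\pi_j-\pi)/\delta_j$ converges uniformly to the continuous map
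$$v(\omega)=\sum_{k\ge1}A_{\omega|(k-1)}\,g_{\omega_k}(\pi(\omega^{(k)})).$$
This map satisfies the recursion in (3). By (7),
$$\operatorname{dist}(\pi(\omega)+\delta_jv(\omega),K)\le|\pi(\omega)+\delta_jv(\omega)-\pi_j(\omega)|+e(L_j,K)=o(\delta_j).$$
Thus $v(\omega)\in T_K(\pi(\omega))$, contradicting Lemma 4.3. □

## 5 Exact Learning of Figures from Texts

Inequality (2) excludes nearby proper subsets of $K$, and so gives a finite tell-tale set. A computable learner needs more than the existence of such sets. The additional fact we use is that a violation of (2) can be detected in finite time.

**Theorem 5.1 (Main theorem)** *Let $\mathscr G\subseteq\mathscr A_n$ be nonempty and computably enumerable. There is a learner that is reliable on $\kappa(\mathscr G)$ and identifies every $K\in\kappa(\mathscr G)$ for which (a), (b) or (c) of Theorem 4.1 holds.*

*Proof* Enumerate $\mathscr G$ as $H_0,H_1,\dots$, and put $K_a=\kappa(H_a)$. Fix a computable enumeration of the pairs $(a,k)$ with $k\ge1$. On a text of $K\in\kappa(\mathscr G)$, the learner searches for the following events.

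A pair $(a,k)$ is *supported* when a nonempty finite set of received cubes, with set of centres $F$ and largest diameter $s$, is found to satisfy
$$e(K_a,F)+s<1/k.$$

It is *discarded* when a received cube is found to have positive distance from $K_a$, or when an index $b$ is found with
$$K_b\subseteq\operatorname{aff}K_a,\qquad d_{\mathrm H}(K_a,K_b)<1/k,\qquad e(K_a,K_b)>k\,e(K_b,K_a).$$

By Lemma 3.1, the inclusion is decidable, and the other conditions are strict inequalities between uniformly computable reals. The searches can thus be interleaved so that every existing witness is eventually found. Both marks are permanent. The learner runs Procedure 1.

> **Procedure 1: Learning from a text.** At each stage:
>
> 1. Read the next example and advance the searches by finitely many steps.
> 2. Select the first pair that is supported and not discarded, if there is one.
> 3. If the same pair $(a,k)$ was selected at this stage and the preceding one, output $H_a$. Otherwise output a hypothesis different from the preceding output.

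A pair is eventually supported if and only if $e(K_a,K)<1/k$. Indeed, each centre is within $s$ of $K$, so $e(K_a,K)\le e(K_a,F)+s$. Conversely, all positive cubes of a given diameter $s$ eventually arrive. They cover $K$, so for them $e(K_a,F)+s\le e(K_a,K)+2s$.

Every positive cube of $K$ meets $K_a$ if and only if $K\subseteq K_a$. Hence a pair is never discarded if and only if $K\subseteq K_a$ and (2) holds for $K_a$ with the constant $k$, against all hypotheses in $\mathscr G$.

Call a pair *good* if it is eventually supported and never discarded. For a good pair, $K\subseteq K_a$ and $d_{\mathrm H}(K_a,K)<1/k$. Since $K\in\kappa(\mathscr G)$, we obtain
$$e(K_a,K)\le k\,e(K,K_a)=0.$$
Therefore $K_a=K$.

If the outputs converge, step 3 forces the selected pair to be eventually constant. That pair is good, so the limit is correct. This proves reliability.

If (a), (b) or (c) holds, Theorem 4.1 supplies a good pair. Each of the finitely many pairs preceding the first good pair is never supported or is eventually discarded. So the first good pair is selected from some stage on, and the learner identifies $K$. □

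**Corollary 5.2** *For all $d$ and $n$, each of the following classes is* **FigEx-Txt**-*learnable:*

1. *the totally disconnected figures in $\kappa(\mathscr A_n)$;*
2. *the rigid figures in $\kappa(\mathscr S_n)$;*
3. *$\kappa(\mathscr G)$, for any discrete, computably enumerable $\mathscr G\subseteq\mathscr A_n$.*

The choice $\mathscr G=\mathscr D_n$ in the third item recovers the theorem of Sugiyama et al (2013). In the first two items, the learner never has to decide whether an attractor is totally disconnected or rigid.

*Example 5.3 (A geometric restriction is necessary)* For rational $r\in(0,1/2)$, let $K_r$ be the attractor of $\{rx,\ rx+1-r\}$. As $r\uparrow1/2$, we have $K_r\to[0,1]$. Given finitely many dyadic intervals, some $K_r$ therefore meets them all. So $[0,1]\in\kappa(\mathscr S_2)$ has no finite tell-tale set, and $\kappa(\mathscr S_2)$ is not learnable, by Lemma 3.2.

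Each $K_r$ also misses a dyadic interval. Alternating the two choices gives examples $w_0,w_1,\dots$ and ratios $r_1,r_2,\dots$ such that $\mathrm{Pos}(K_{r_j})$ contains $w_0,\dots,w_{j-1}$ but not $w_j$. Thus the first two classes of Corollary 5.2 have infinite elasticity, already for $d=1$ and $n=2$.

*Example 5.4 (A bound on the number of maps is necessary)* Each positive example of $K_{1/4}$ contains a point with an eventually constant address. Given finitely many such addresses, choose $m$ so large that all are constant after position $m$, and some nonconstant word $u$ of length $m$ is a prefix of none of them. The maps $f_{u'}$ with $|u'|=m$ and $u'\ne u$ generate a proper subset of $K_{1/4}$ containing all these points. So the totally disconnected attractors are not learnable without a bound on the number of maps (cf. Sugiyama et al 2013, Theorem 4.5).

## 6 Characterization of Reliable Learning

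In this section $H$ consists of similarities and $K=\kappa(H)\subseteq[0,1]^d$. Write $A_u=r_uR_u$, where $r_u>0$ and $R_u$ is orthogonal. For $0<r<1$, put
$$\Lambda_r=\{f_u\mid r_u\le r<r_{u^-}\},$$
where $u^-$ is $u$ without its last letter, and equal maps count once. The sets $g(K)$ with $g\in\Lambda_r$ cover $K$.

We use the *weak separation condition* (Lau and Ngai 1999) in the following form: the number of $g\in\Lambda_r$ with $g(K)\cap B(x,r)\ne\emptyset$ is bounded independently of $x$ and $r$. By the usual volume count, it holds under the open set condition and for all dyadic hypotheses.

**Theorem 6.1** *Suppose that $d=1$ or that $H$ satisfies the weak separation condition. The following are equivalent:*

1. *For every $n$, some learner identifies $K$ and is reliable on $\kappa(\mathscr S_n)$.*
2. *For every $n$, $K$ has a finite tell-tale set with respect to $\kappa(\mathscr S_n)$.*
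3. *$K$ has no cylindrical part.*
4. *$K$ is rigid.*

No separation is assumed for the competing hypotheses. We first show that a non-rigid $K$ has a cylindrical part in a direction defined over $\mathbb F$. We then slide pieces in that direction to open a hole.

**Lemma 6.2 (Cylinders over $\mathbb F$)** *Under the assumptions of Theorem 6.1, suppose that $K$ is not rigid. There are an open ball $O$ centred on $K$ and a linear subspace $W$, invariant under all $A_u$, such that*
$$W\cap\mathbb F^d\neq\{0\},\qquad ((K\cap O)+W)\cap O\subseteq K.$$

*Proof* If $d=1$, then $K$ contains an interval by Lemma 3.4, and we take $W=\mathbb R$. Otherwise we work inside $\operatorname{aff}K$, which has positive dimension.

*Step 1: a ball whose images meet no additional pieces.* Choose a ball $B(x_0,r_0)$ attaining the maximal count in the weak separation condition. If $g_1,\dots,g_N$ are the maps counted there, then $f_u\circ g_1,\dots,f_u\circ g_N$ are distinct maps counted for $B(f_u(x_0),r_ur_0)$. By maximality there are no others. Consequently, for a ball $O=B(x,r)\subseteq B(x_0,r_0)$ with $x\in K$,
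$$K\cap f_u(O)=f_u(K\cap O)\quad\text{for all }u.\tag{8}$$

*Step 2: a cone of sliding directions.* Call a unit vector $\nu$ a *normal* at $y\in K$ if $B(y+s\nu,s)$ misses $K$ for some $s>0$. Then $\langle w,\nu\rangle\le0$ for all $w\in T_K(y)$. The closure $G$ of $\{R_u\}$ is a compact subsemigroup of the orthogonal group, hence a group. Define the $G$-invariant convex cone
$$W=\{v\mid\langle v,R\nu\rangle\le0\text{ for all }R\in G\text{ and all normals }\nu\text{ at points of }K\cap O\}.$$

Let $\nu$ be a normal at $y\in K\cap O$. By (8), $R_u\nu$ is a normal at $f_u(y)$. Given $z\in K$ and $R\in G$, there are words $u$ with $f_u(y)\to z$ and $R_u\to R$: take a long prefix $u'$ of an address of $z$, followed by a word whose orthogonal part is near $R_{u'}^{-1}R$. The definition of $C_K(z)$ now gives
$$C_K(z)\subseteq W\quad\text{for all }z\in K.\tag{9}$$
As $K$ is not rigid, $W\ne\{0\}$.

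Next we show that
$$y\in K\cap O,\quad v\in W,\quad y+v\in O\quad\Longrightarrow\quad y+v\in K.\tag{10}$$
Let $s_0$ be the largest zero in $[0,1]$ of $\varphi(s)=\operatorname{dist}(y+sv,K)^2$, and suppose $s_0<1$. For $s$ slightly larger than $s_0$, a point $p\in K$ nearest to $z=y+sv$ lies in $O$, and $(z-p)/|z-p|$ is a normal at $p$. Thus, for $h>0$,
$$\varphi(s+h)\le|z-p+hv|^2\le\varphi(s)+h^2|v|^2.$$
The continuous function $\varphi$ has nonpositive upper right derivative just to the right of $s_0$, so it is nonincreasing there. This contradicts the choice of $s_0$ and proves (10).

*Step 3: $W$ is a subspace.* Take $v\in W$ with $0<|v|<r/2$, and a large integer $q$. By (10), the points $x_i=x+(i/q)v$, $0\le i\le q$, lie in $K$. Choose $g_i\in\Lambda_{q^{-2}}$ with $x_i\in g_i(K)$.

The similarities $\phi_i=q^2(g_i-x_i)$ have ratios between the smallest ratio of $H$ and 1, and $0\in\phi_i(K)$. They therefore lie in a compact set of invertible maps that does not depend on $q$. By the pigeonhole principle, we can choose $i<i'$ for each $q$ so that $h_q=\phi_{i'}^{-1}\circ\phi_i\to\mathrm{id}$.

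Write $g=g_i$, $g'=g_{i'}$ and $\tau=(i'-i)/q$. Let $r'R'$ be the linear part of $g'$, so that $r'\le q^{-2}\le\tau$. For all $z$ and all $\theta\in[0,1]$,
$$g'\big(h_q(z)-\theta R'^{-1}v\big)=g(z)+(\tau-\theta r')v.\tag{11}$$
Let $z\in U=K\cap B(x,r/4)$. For large $q$, the right side lies in $K$ by (10), and the argument of $g'$ lies in $O$. Hence (8) gives
$$h_q(z)-\theta R'^{-1}v\in K\qquad(z\in U,\ \theta\in[0,1]).\tag{12}$$
Along a subsequence, $R'\to R\in G$, so $z-\theta R^{-1}v\in K$ for these $z$ and $\theta$. By (1) and (9), $-R^{-1}v\in W$. Thus $-v\in W$, and $W$ is a subspace.

*Step 4: a vector over $\mathbb F$.* Let $P$ be the orthogonal projection onto $W^\perp$, and put $X_q=P\circ(h_q-\mathrm{id})$. For $z\in U$, the point $z+X_q(z)$ differs from $h_q(z)$ by a vector of $W$. By (12) with $\theta=0$ and by (10), it lies in $K$ for large $q$.

Suppose $X_q\ne0$ for infinitely many $q$. Since $X_q\to0$, a subsequence of $X_q/\|X_q\|$ converges to a nonzero affine map $X$, with values in $W^\perp$, such that $X(z)\in T_K(z)$ on $U$. By (1) and (9), $X(z)\in W$ on $U$ as well. So $X$ vanishes on the spanning set $U$, a contradiction.

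For large $q$, we therefore have $h_q(z)-z\in W$ for all $z$. Equation (11) gives
$$g'(z)-g(z)=\tau v-r'R'(h_q(z)-z)\in W.$$
Take $z\in K$ to be the fixed point of a map of $H$. In the original coordinates this vector lies in $\mathbb F^d$. Its length is at least $|v|/q-2q^{-2}\operatorname{diam}K$, which is positive for large $q$. □

A closed cube can meet $K$ in a single point, so approximation in $d_{\mathrm H}$ alone would not rule out a tell-tale set. The next lemma gives proper subsets through prescribed points.

**Lemma 6.3 (Opening a hole)** *Suppose that $O$ and $W$ are as in Lemma 6.2. There is $n$ such that every finite $F\subseteq K$ is contained in some $L\in\kappa(\mathscr S_n)$ with $L\subsetneq K$.*

*Proof* Let $x$ be the centre of $O$. Choose a nonzero $v\in W\cap\mathbb F^d$ so short that $B(x,20\eta)\subseteq O$, where $\eta=|v|$. Put
$$K[a]=\{y\in K\mid |y-x|\le a\eta\}.$$
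Choose $m\ge1$ so that all sets $f_u(K)$ with $|u|=m$ have diameter less than $\eta$. Call these sets *pieces*, and put $N=(\#H)^m$. We take $n=2N(2N+1)$.

*Step 1: a supply of attractors.* Suppose that $K\setminus K[4]\subseteq L\subseteq K$, and that $L$ is a union of at most $2N$ sets $g(K)$, where the $g$ are contracting similarities over $\mathbb F$. We claim that $L\in\kappa(\mathscr S_n)$.

Let $\Psi$ consist of the identity and, for each piece $f_u(K)$ meeting $K[4]$, the maps $f_u$ and $f_u+10A_uv$. Such a piece lies in $K[5]$, and $A_uv\in W$ has length at most $\eta$. So every map of $\Psi$ sends $K$ into itself.

If $y\in K[4]$, then $y-10v\in K\setminus K[4]$ and
$$f_u(y)=f_u(y-10v)+10A_uv.$$
The images of $K\setminus K[4]$ under $\Psi$ therefore cover every piece meeting $K[4]$, and hence cover $K$. It follows that $\bigcup_{\psi\in\Psi}\psi(L)=K$, and so
$$\bigcup_{g,\psi}g(\psi(L))=\bigcup_g g(K)=L.$$
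There are at most $n$ contractions $g\circ\psi$, which proves the claim.

*Step 2: sliding the pieces.* Let $P$ be the union of the pieces containing $x$, let $Q$ be the union of the other pieces meeting $K[5]$, and let $Y$ be the union of the pieces meeting $K\setminus K[4]$. Then
$$P\subseteq B(x,\eta),\qquad K[5]\subseteq P\cup Q\subseteq K[6],\qquad K\setminus K[4]\subseteq Y\subseteq K\setminus K[3].$$
The set
$$J=\{t\in[0,1]\mid K[5]\not\subseteq Q\cup(P+tv)\}$$
is open in $[0,1]$ and does not contain 0. It contains 1, because $x\notin Q\cup(P+v)$. Hence $t_0=\inf J$ is not in $J$, and rational elements of $J$ come arbitrarily close to it.

For rational $s\in(0,1)$ and rational $t\in J$, put
$$L_{s,t}=Y\cup(Q+sv)\cup(P+(s+t)v).$$
This is a subset of $K$, and it belongs to $\kappa(\mathscr S_n)$ by Step 1. To see that it is proper, take $z\in K[5]$ outside $Q\cup(P+tv)$. Then $z\in P$, so $z+sv\in K[2]$. This point belongs to none of the three sets forming $L_{s,t}$.

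*Step 3: keeping $F$.* Points of $F\setminus K[4]$ lie in $Y$. For $y\in F\cap K[4]$ and $s\in[0,1]$, we have $y-sv\in K[5]\subseteq Q\cup(P+t_0v)$. Thus the closed sets
$$I_y=\{s\in\mathbb R\mid y-sv\in Q\},\qquad I'_y=\{s\in\mathbb R\mid y-(s+t_0)v\in P\}$$
cover $[0,1]$. The union of their interiors contains a dense open subset of $(0,1)$.

As $F$ is finite, there is one rational $s\in(0,1)$ that is interior to $I_y$ or to $I'_y$ for every such $y$. In the first case, $y\in Q+sv$. In the second, $s+t-t_0\in I'_y$ for $t$ close to $t_0$, which means $y\in P+(s+t)v$. A rational $t\in J$ sufficiently close to $t_0$ therefore gives $F\subseteq L_{s,t}$. □

*Proof of Theorem 6.1* Lemmas 3.4 and 6.2 show that conditions 3 and 4 are equivalent. Condition 4 implies condition 1 by Theorem 5.1, applied to $\mathscr S_{\max\{n,\#H\}}$. Condition 1 implies condition 2 by Lemma 3.2.

Finally, suppose that $K$ is not rigid, and take $n$ from Lemmas 6.2 and 6.3. Given a finite $T\subseteq\mathrm{Pos}(K)$, choose a point of $K\cap\rho(w)$ for each $w\in T$. Some $L\in\kappa(\mathscr S_n)$ with $L\subsetneq K$ contains all these points. So $T$ is not a tell-tale set, and condition 2 fails. □

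*Example 6.4* The Sierpiński triangle and carpet satisfy the open set condition. Every ball centred on either set contains a hole together with its boundary, and that boundary belongs to the set. A line through the hole in any direction meets the boundary, so there is no cylindrical part. Both figures are therefore reliably identified among all self-similar figures with at most $n$ maps, for every $n$. For the square, and for the product of the middle-third Cantor set with $[0,1]$, this is impossible once $n$ is large.

## 7 Conclusion

Learning fractals of bounded size from positive examples does not require a grid or a separation condition. It extends to all totally disconnected self-affine figures, and to all rigid self-similar figures, with rational or algebraic coefficients. On the line and under weak separation, cylindrical parts are the only obstruction to reliable identification of a self-similar figure for every size bound.

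We have not determined whether rigidity is necessary for self-similar figures in dimension at least two without weak separation. We also leave open whether tameness can be removed from Theorem 4.1(b). The constant in that theorem comes from compactness, so our proof gives no explicit bound on the number of examples needed.

## References

Angluin D (1980) Inductive inference of formal languages from positive data. Information and Control 45(2):117–135

Blum L, Blum M (1975) Toward a mathematical theory of inductive inference. Information and Control 28(2):125–155

Bony JM (1969) Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Annales de l'Institut Fourier 19(1):277–304

Dube S (1993) Undecidable problems in fractal geometry. Complex Systems 7(6):423–444

Elekes M, Keleti T, Máthé A (2010) Self-similar and self-affine sets: measure of the intersection of two copies. Ergodic Theory and Dynamical Systems 30(2):399–440

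Feng DJ, Lau KS (2009) Multifractal formalism for self-similar measures with weak separation condition. Journal de Mathématiques Pures et Appliquées 92(4):407–428

Feng DJ, Wang Y (2009) On the structures of generating iterated function systems of Cantor sets. Advances in Mathematics 222(6):1964–1981

Fort MK (1951) Points of continuity of semi-continuous functions. Publicationes Mathematicae Debrecen 2:100–102

Gold EM (1967) Language identification in the limit. Information and Control 10(5):447–474

Hutchinson JE (1981) Fractals and self-similarity. Indiana University Mathematics Journal 30(5):713–747

Jain S, Sharma A (1997) Elementary formal systems, intrinsic complexity, and procrastination. Information and Computation 132(1):65–84

Käenmäki A, Rossi E (2016) Weak separation condition, Assouad dimension, and Furstenberg homogeneity. Annales Academiae Scientiarum Fennicae Mathematica 41:465–490

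Lau KS, Ngai SM (1999) Multifractal measures and a weak separation condition. Advances in Mathematics 141(1):45–96

Ma CY (2026) Separation conditions for iterated function systems with a common attractor. arXiv:2609.17190

Motoki T, Shinohara T, Wright K (1991) The correct definition of finite elasticity: Corrigendum to identification of unions. In: Proceedings of the 4th Annual Workshop on Computational Learning Theory, p 375

Numakura K (1952) On bicompact semigroups. Mathematical Journal of Okayama University 1:99–108

Rockafellar RT, Wets RJB (1998) Variational Analysis. Springer

Schief A (1994) Separation properties for self-similar sets. Proceedings of the American Mathematical Society 122(1):111–115

Shinohara T (1994) Rich classes inferable from positive data: Length-bounded elementary formal systems. Information and Computation 108(2):175–186

Sugiyama M, Hirowatari E, Tsuiki H, Yamamoto A (2013) Learning figures with the Hausdorff metric by fractals — towards computable binary classification. Machine Learning 90:91–126

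Wright K (1989) Identification of unions of languages drawn from an identifiable class. In: Proceedings of the 2nd Annual Workshop on Computational Learning Theory, pp 328–333
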